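# Consistent Test Functions for the Ensemble Kushner-Stratonovich Filter: Additive Updates in Moment-Map Coordinates

Claude

*Autonomous unpublished manuscript*

**Abstract:**

Ensemble filters that correct all particles with one common gain need no importance weights, but in general they converge to the wrong distribution. The ensemble Kushner-Stratonovich (EnKS) filter of Sarkar and Roy has a freedom that might remove this bias: it corrects the values of a test function, and then recovers the state from them. We ask which test functions make this update consistent with the Kushner-Stratonovich equation. With the original innovation there are none. With the symmetrized innovation, the only continuous invertible transformation of the observed variables that works is, up to affine maps, the inverse moment map of their predicted law. It makes the ensemble log-concave rather than Gaussian. The resulting non-iterative and iterative filters converge to the true filter for every Markov signal and bounded measurement function, provided the noise-free measurement is mean-square continuous. The mean-field iterative form converges in total variation, with an explicit dimension-free bound that is polynomial in the horizon and the signal strength, and it also covers unbounded measurements. No density, smoothness or Poincaré inequality is assumed.

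**Keywords:** *Kushner-Stratonovich equation; additive updates; moment measures; anamorphosis; inner iterations; error estimates*

## 1. Introduction

Particle filters represent a conditional distribution by weighted samples, and their weights tend to degenerate. The ensemble Kalman filter [2] instead moves each particle by a gain times an innovation. The price is a bias that survives in the limit of infinitely many particles. This bias is small for nearly Gaussian problems [5]. For a single update it vanishes precisely when the linear regression residual of the state is independent of the observation [6]. Propagation-of-chaos estimates, such as the recent ones in [7], control the distance to the large-ensemble limit and leave the bias in place.

Several remedies are known. Gaussian anamorphosis performs the update in variables with Gaussian marginals [8, 9]. Such transformed updates are exact when the model is an invertible image of a linear-Gaussian one [10]. The stochastic map filter [11] obtains exactness from a triangular transport of the joint law of the state and a simulated noisy observation. The Crisan-Xiong and feedback particle filters [12, 13] give up the common gain and solve a Poisson equation for a state-dependent one. Their analysis rests on regularity of that solution, for instance through a Poincaré inequality for the posterior [14].

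The EnKS filter [1] suggests another possibility. Its update, Eqn. (3.3) of [1], acts on the values $\varphi(X^{(j)})$ of a vector of test functions, with gain $\mathrm{Cov}(\varphi,h)$, and the particles are recovered by inverting $\varphi$. Different choices of $\varphi$ give different filters, and [1] leaves the choice open. Its error estimate does not distinguish between them, because Eqn. (A8) of [1] identifies the true filter with the infinite-ensemble version of the same recursion. We therefore ask: *for which $\varphi$, if any, is the additive update consistent with the Kushner-Stratonovich (KS) equation?*

Theorem 1 shows that the answer comes from the moment measures of Cordero-Erausquin and Klartag [15], whose work extends that of Berman and Berndtsson [16]. Theorems 2 and 3 show that in these coordinates a common-gain update converges to the true filter, with none of the structural assumptions listed above. Convexity of the moment potential takes the place of regularity of the gain.

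Several ingredients are borrowed. The defect of unperturbed innovations is classical in the linear case [3], as is the symmetrized innovation [4]. Fathi [17] observed that moment maps yield Stein kernels, and his integration by parts is the sufficiency half of Theorem 1(b). Langevin sampling with moment potentials appears in [18]. We also use Ball's convexity criterion [19], Föllmer's entropy approach to time reversal [20, 21], a semigroup argument of Ledoux [22], and the usual martingale analysis of unnormalized filters [23]. To our knowledge, the link between moment measures and filtering is new, as are the three theorems.

Section 2 fixes the setting and Section 3 characterizes the consistent test functions. Sections 4 and 5 present the non-iterative and iterative filters with their error bounds. Section 6 gives examples and Section 7 concludes. All proofs are in **Appendix I**.

## 2. Statement of the problem

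Let $X$ be a càdlàg Markov process in a Polish space $\mathsf S$, observed through

$$dY_t=h(X_t)\,dt+dW_t,\qquad Y_0=0,\quad 0\le t\le T. \tag{2.1}$$

Here $h:\mathsf S\to\mathbb R^q$ is Borel, $E\int_0^T|h(X_t)|^2dt<\infty$, and $W$ is a standard Brownian motion independent of $X$. The filter $\pi_t$ is the law of $X_t$ given $Y_{[0,t]}$. If $\mathrm L$ is the generator of $X$, the KS equation is

$$d\pi_t(f)=\pi_t(\mathrm Lf)\,dt+\{\pi_t(fh)-\pi_t(f)\pi_t(h)\}\cdot\{dY_t-\pi_t(h)\,dt\}. \tag{2.2}$$

Put $\tau=T/n$ and $t_i=i\tau$, and let $Q_i$ be the transition kernel from $t_{i-1}$ to $t_i$. For a Borel function $\hat h$, define

$$\omega(\hat h)^2=\sum_{i=1}^n\int_{t_{i-1}}^{t_i}E|h(X_t)-\hat h(X_{t_i})|^2dt. \tag{2.3}$$

If $h(X_t)$ is mean-square continuous, then $\omega(h)\to0$ as $\tau\to0$. Under the Lipschitz hypotheses of [1], $\omega(h)=O(\sqrt\tau)$.

We write $\|\mu\|=\sup_{|f|\le1}|\mu(f)|$ for the total variation norm, $\mathrm{KL}$ for relative entropy, and $A:B=\mathrm{tr}(A^TB)$. The heat semigroup is $H_sf(z)=Ef(z+\sqrt s\,\xi)$, with $\xi$ standard normal.

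## 3. Consistency with the KS equation

Let $\eta$ be the predicted law, and set $\bar h=\eta(h)$ and $g=h-\bar h$. A *test function* is an $\eta$-integrable map $\varphi:\mathsf S\to\mathbb R^d$ such that $h$ is a measurable function of $\varphi$. For a matrix $K$ common to all particles and a scalar $\theta$, consider the update

$$d\varphi=K\{dY-(\theta h+(1-\theta)\bar h)\,dt\}. \tag{3.1}$$

The EnKS has $\theta=1$, and the symmetrized innovation has $\theta=\frac12$.

Apply Ito's formula to $F(\varphi)$ and average over $\eta$. The coefficients of $dY-\bar h\,dt$ and $dt$ agree with those of the measurement term in (2.2) exactly when

$$\eta[K^T\nabla F(\varphi)]=\eta[F(\varphi)\,g], \tag{3.2}$$

$$\eta\big[\tfrac12KK^T:\nabla^2F(\varphi)-\theta\,g\cdot K^T\nabla F(\varphi)\big]=0. \tag{3.3}$$

We call $(\varphi,K,\theta)$ *consistent* if these identities hold for all $F\in C_c^\infty(\mathbb R^d)$.

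We need the following result [15, Theorem 2]. *Every centred probability measure on $\mathbb R^q$ that is not carried by a proper subspace is the image of $e^{-V}dz$ under $\nabla V$, for a lower semicontinuous convex $V:\mathbb R^q\to\mathbb R\cup\{\infty\}$ whose discontinuities form an $\mathcal H^{q-1}$-null set. Such a $V$ is unique up to translation.*

We apply it to the law of $g$, and call $V$ the *moment potential* of $\eta$. If $|g|\le L$, then $V$ is $L$-Lipschitz inside its domain, so every boundary point of the domain is a discontinuity. The domain must therefore be all of $\mathbb R^q$. Write

$$\rho=e^{-V},\qquad G=\nabla V,$$

and take $G$ to be the subgradient of least norm where $V$ is not differentiable.

***Theorem 1:***

*Let $h$ be bounded, with nonsingular covariance under $\eta$.*

*(a) If $(\varphi,K,\theta)$ is consistent, then $K=\mathrm{Cov}_\eta(\varphi,h)$ and $\theta=\frac12$. In particular, no test function is consistent with $\theta=1$.*

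*(b) Let $O\subset\mathbb R^q$ be bounded and open with $\eta(h\in O)=1$, and let $\chi:O\to\mathbb R^q$ be a homeomorphism. Let $\varphi=(\chi\circ h,v)$ be a test function, where the block $v$ is arbitrary and may be absent. Then $(\varphi,\mathrm{Cov}_\eta(\varphi,h),\frac12)$ is consistent if and only if both of the following hold:*

*(i) $\chi^{-1}(Az+b)=\bar h+\nabla V(z)$ for all $z$, for some invertible matrix $A$ and some vector $b$;*

*(ii) $v-B\chi(h)$ is independent of $h$ under $\eta$, for some matrix $B$.*

No monotonicity of $\chi$ is assumed, so the log-concavity of the law of $\chi(h)$ is a conclusion. If $h$ is a homeomorphism of $\mathsf S$ onto $O$, part (b) covers every integrable homeomorphism $\varphi:\mathsf S\to\mathbb R^q$. A map $\chi$ satisfying (i) exists, for instance, when $O$ is convex and $h$ has a density that is smooth and positive on $\overline O$ [16, Theorem 1.1]. Condition (ii) is the analogue of the independence condition in [6].

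For a general $\eta$ it is easier to construct the inverse of the test function. Choose a Borel map $\Psi$ such that $\Psi(y,u)$ has law $\eta(\cdot\mid g=y)$ when $u$ is uniform on $[0,1]$. This conditional step is familiar from two-step and triangular filters [9, 11]. Put

$$\psi(z,u)=\Psi(G(z),u). \tag{3.4}$$

Then $\psi$ maps $\rho(z)\,dz\,du$ to $\eta$, and $g\circ\psi=G$ almost everywhere. To *lift* a particle $x$ is to draw $(z,u)$ from $\rho(z)\,dz\,du$ conditioned on $\psi(z,u)=x$. When $\psi$ is injective, this is just evaluation of $\varphi=\psi^{-1}$. Integration by parts gives $\mathrm{Cov}(z,h)=\mathrm{Id}$, while $\mathrm{Cov}(u,h)=0$. The EnKS gain therefore adds the innovation to $z$ and leaves $u$ unchanged.

We fix $V$ by centring $\rho$. It is then a Borel function of the law of $g$, as the inverse of a Borel injection, and we choose the conditional laws jointly Borel. If $g$ spans only a proper subspace, we define $V$ on that subspace and project the innovations onto it. We write below as if the subspace were $\mathbb R^q$.

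## 4. The moment-map EnKS: a non-iterative form

*Prediction*

The particles move independently according to $Q_i$. The predicted law $\eta_i$ determines $\bar h$, $V$ and $\psi$ before the new measurement is used.

*Additive update*

Put $\Delta Y_i=Y_{t_i}-Y_{t_{i-1}}$ and $\delta=\Delta Y_i-\tau\bar h$. Since $G$ may jump, we average the predicted measurement at the scale of the noise:

$$z^+=z+\Big\{\Delta Y_i-\frac\tau2(h^\sharp+\bar h)\Big\},\qquad h^\sharp=\bar h+G^\tau(z+\delta),\qquad G^\tau=\frac1\tau\int_0^\tau H_sG\,ds. \tag{4.1}$$

Let $\mathcal U_i\eta_i$ be the law of $\psi(z^+,u)$ when $(z,u)\sim\rho(z)\,dz\,du$ and the data are fixed.

*Pseudo-code 1: the non-iterative filter*

1. Draw $X_0^{(1)},\dots,X_0^{(N)}$ independently from $\pi_0$. Write $\mu_i$ for the empirical law of the $X_i^{(j)}$, and repeat steps 2 to 4 for $i=1,\dots,n$.
2. Draw $\tilde X_i^{(j)}\sim Q_i(X_{i-1}^{(j)},\cdot)$ independently. Take $\eta_i$ to be either their empirical law or the mixture $\mu_{i-1}Q_i$.
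3. Compute $V$ and $\psi$ from $\eta_i$. Lift the $\tilde X_i^{(j)}$ independently to $(z^{(j)},u^{(j)})$.
4. Apply (4.1) and set $X_i^{(j)}=\psi(z^{(j)+},u^{(j)})$.

By $N=\infty$ we mean the mean-field recursion $\mu_0=\pi_0$, $\eta_i=\mu_{i-1}Q_i$, $\mu_i=\mathcal U_i\eta_i$.

***Theorem 2:***

*Suppose that $|h|\le M$ and $16M^2\tau\le1$. There is an absolute constant $C$ such that, for $1\le N\le\infty$ and every Borel $f$ with $|f|\le1$,*

$$E|\mu_n(f)-\pi_T(f)|\le2\omega(h)+Ce^{CM^2T}\Big(M\sqrt\tau+\sqrt{n/N}\Big). \tag{4.2}$$

*The same bound holds for the iterative update of Section 5.*

If the $N$ particles use the test functions of the mean-field recursion, they are independent given $Y$. Under the hypotheses of [1], the mean absolute error is then $O(\sqrt\tau+N^{-1/2})$, the order announced there.

## 5. An iterative version

The averaging in (4.1) can be replaced by inner iterations, during which the test function stays fixed. With $s_k=k\tau/\kappa$ and $z_0=z$, set

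$$z_k=z_{k-1}+\Big\{Y_{t_{i-1}+s_k}-Y_{t_{i-1}+s_{k-1}}-\frac{\tau}{2\kappa}(h_{k-1}+\bar h)\Big\},\qquad h_{k-1}=\bar h+G(z_{k-1}). \tag{5.1}$$

Let $I_s=Y_{t_{i-1}+s}-Y_{t_{i-1}}-s\bar h$. Lemma 1 shows that, for every continuous measurement path, $z_\kappa\to Z_\tau$ as $\kappa\to\infty$, where $Z$ is the unique solution of

$$Z_s=z+I_s-\frac12\int_0^s\gamma_r\,dr,\qquad \gamma_r\in\partial V(Z_r). \tag{5.2}$$

This is (3.1) with $\theta=\frac12$. In these coordinates the additive update is thus a Langevin equation driven by the innovation.

*Pseudo-code 2: the iterative filter*

1. Follow steps 1 to 3 of Pseudo-code 1.
2. In step 4, take $z^+=Z_\tau$, the limit of (5.1), and define $\mathcal U_i$ accordingly.

The next theorem says that this filter is exact for a model close to the true one.

***Theorem 3:***

*Run the mean-field iterative filter with a Borel function $\hat h$, $|\hat h|\le M$, in place of $h$. Put*

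$$\mathcal E=\tau\sum_{i=1}^nE|\hat h(X_{t_i})|^2,\qquad \Theta=\omega(\hat h)+\big(\tfrac43M\mathcal E\big)^{1/2}\tau^{1/4}.$$

*(a) There is a law $\tilde P$ of $(X,Y)$ under which $X$ has its true distribution and, for each $i$, $\mu_i$ is the conditional law of $X_{t_i}$ given $Y_{[0,t_i]}$. If $P$ is the true law of $(X,Y)$, then $\mathrm{KL}(\tilde P\,|\,P)\le\Theta^2/2$.*

*(b) Under the true law, $E\|\mu_n-\pi_T\|\le2\Theta$. In particular, if $|h|\le M$ and $\hat h=h$, then*

$$E\|\mu_n-\pi_T\|\le2\omega(h)+3M^{3/2}T^{1/2}\tau^{1/4}. \tag{5.3}$$

*(c) Let $h(X_t)$ be mean-square continuous, with $h$ possibly unbounded, and take $\hat h=h\,1_{\{|h|\le\tau^{-1/4}\}}$. Then $E\|\mu_n-\pi_T\|\to0$ as $\tau\to0$.*

Theorem 3 places no restriction on the step size. It contains no exponential factor, although no stability of the filter is assumed.

## 6. Illustrations

### 6.1 Example 1: A scalar measurement

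Let $h$ have a continuous positive density $p$ on a bounded open interval. With $y=\bar h+V'(z)$ we have $\rho\,dz=p\,dy$ and $\rho(z)=\int_z^\infty V'\rho$. Up to an affine map, therefore,

$$\chi'(y)=\frac{p(y)}{\int_y^\infty(x-\bar h)p(x)\,dx}.$$

For the Beta$(a,b)$ law this gives $\chi(y)=(a+b)\log\frac y{1-y}$. For a uniform prediction the logit is thus consistent in (3.1). The probit, which Gaussian anamorphosis would select, is not.

### 6.2 Example 2: A conjugate prior

Let $\Phi$ be the log-partition function of a minimal exponential family with parameter space $\mathbb R^q$. Suppose that $\vartheta$ has the conjugate density proportional to $\exp\{a(y_0\cdot\vartheta-\Phi(\vartheta))\}$ [24], and that $h=\nabla\Phi(\vartheta)$. Then $\bar h=y_0$, and

$$V(z)=a\Phi(z/a)-y_0\cdot z+\text{const},\qquad z=a\vartheta.$$

The consistent test function is the natural parameter. For a Dirichlet prediction it is the vector of log-ratios. For a Gaussian prediction, where $h$ is unbounded but the same integration by parts applies, it is linear. One then recovers the ensemble Kalman-Bucy filter of [4].

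### 6.3 Example 3: An empirical law

If $g$ takes $N$ distinct values $g_j$ with equal probabilities, then $V(z)=\max_j(g_j\cdot z-w_j)$. The numbers $w_j$ give each of the $N$ polyhedral cells $\rho$-mass $1/N$. A particle is lifted into its cell, moved, and assigned the state of the cell in which it lands. With this choice of $\eta_i$, particles can coincide. The mixture in step 2 does not confine them to their predicted positions.

## 7. Conclusions

A common covariance gain is compatible with exact nonlinear filtering, provided the innovation is symmetrized and the test function follows the predicted law. The KS equation determines the transformation of the observed variables up to affine maps. The convexity of its potential then yields convergence without regularity assumptions.

These results concern accuracy and make no claim about cost, since computing $V$ and $\psi$ may be expensive in high dimension. The finite-ensemble bound (4.2) has an exponential constant and requires $N\tau\to\infty$. We have not shown that this requirement, or the exponent $1/4$ in (5.3), is optimal.

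## References

1. Sarkar, S. and Roy, D. (2014) An ensemble Kushner-Stratonovich (EnKS) nonlinear filter: additive particle updates in non-iterative and iterative forms. arXiv preprint.
2. Evensen, G. (2009) *Data Assimilation: The Ensemble Kalman Filter*, Springer.
3. Burgers, G., van Leeuwen, P. J. and Evensen, G. (1998) Analysis scheme in the ensemble Kalman filter. *Mon. Weather Rev.* 126, 1719-1724.
4. Bergemann, K. and Reich, S. (2012) An ensemble Kalman-Bucy filter for continuous data assimilation. *Meteorol. Z.* 21, 213-219.
5. Carrillo, J. A., Hoffmann, F., Stuart, A. M. and Vaes, U. (2024) The mean-field ensemble Kalman filter: near-Gaussian setting. *SIAM J. Numer. Anal.* 62.
6. Jorgensen, F. J. N. and Marzouk, Y. M. (2025) Exact affine conditioning beyond Gaussians: a unique characterization of the ensemble Kalman update. arXiv:2510.00158.
7. Jorgensen, F. J. N., Baptista, R., Hoffmann, F. and Marzouk, Y. (2026) Quantitative Wasserstein propagation of chaos for transport ensemble filters. arXiv:2606.25346.
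8. Bertino, L., Evensen, G. and Wackernagel, H. (2003) Sequential data assimilation techniques in oceanography. *Int. Stat. Rev.* 71, 223-241.
9. Grooms, I. (2021) A comparison of nonlinear extensions to the ensemble Kalman filter: Gaussian anamorphosis and two-step ensemble filters. arXiv:2107.07475.
10. Chipilski, H. G. (2023) Exact nonlinear state estimation. arXiv:2310.10976.
11. Spantini, A., Baptista, R. and Marzouk, Y. (2022) Coupling techniques for nonlinear ensemble filtering. *SIAM Rev.* 64, 921-953.
12. Crisan, D. and Xiong, J. (2010) Approximate McKean-Vlasov representations for a class of SPDEs. *Stochastics* 82, 53-68.
13. Yang, T., Mehta, P. G. and Meyn, S. P. (2013) Feedback particle filter. *IEEE Trans. Automat. Control* 58, 2465-2480.
14. Pathiraja, S., Reich, S. and Stannat, W. (2021) McKean-Vlasov SDEs in nonlinear filtering. *SIAM J. Control Optim.* 59, 4188-4215.
15. Cordero-Erausquin, D. and Klartag, B. (2015) Moment measures. *J. Funct. Anal.* 268, 3834-3866.
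16. Berman, R. J. and Berndtsson, B. (2013) Real Monge-Ampère equations and Kähler-Ricci solitons on toric log Fano varieties. *Ann. Fac. Sci. Toulouse Math.* 22, 649-711.
17. Fathi, M. (2019) Stein kernels and moment maps. *Ann. Probab.* 47, 2172-2185.
18. Vesseron, N., Béthune, L. and Cuturi, M. (2025) Sample and map from a single convex potential: generation using conjugate moment measures. arXiv:2503.10576.
19. Ball, J. M. (1980) Strict convexity, strong ellipticity, and regularity in the calculus of variations. *Math. Proc. Cambridge Philos. Soc.* 87, 501-513.
20. Föllmer, H. (1985) An entropy approach to the time reversal of diffusion processes. *Lecture Notes in Control and Inform. Sci.* 69, 156-163.
21. Lehec, J. (2013) Representation formula for the entropy and functional inequalities. *Ann. Inst. H. Poincaré Probab. Statist.* 49, 885-899.
22. Ledoux, M. (1994) A simple analytic proof of an inequality by P. Buser. *Proc. Amer. Math. Soc.* 121, 951-959.
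23. Bain, A. and Crisan, D. (2009) *Fundamentals of Stochastic Filtering*, Springer.
24. Diaconis, P. and Ylvisaker, D. (1979) Conjugate priors for exponential families. *Ann. Statist.* 7, 269-281.

## Appendix I

***Proof of Theorem 1:***

(a) Multiply by cut-offs $\zeta(\cdot/R)$ and let $R\to\infty$. This extends (3.2) to linear $F$. It also extends both identities to smooth $F$ that are bounded together with their derivatives.

Linear $F$ give $K=\eta(\varphi g^T)$. Moreover $K\ne0$. Otherwise (3.2) would give $\eta(g\mid\varphi)=0$, and hence $g=0$, because $g$ is a function of $\varphi$.

Apply the $k$th component of (3.2) to $(K^T\nabla F)_k$ and sum over $k$:

$$\eta[KK^T:\nabla^2F(\varphi)]=\eta[g\cdot K^T\nabla F(\varphi)].$$

Given (3.2), condition (3.3) is therefore equivalent to

$$(\tfrac12-\theta)\,\eta[KK^T:\nabla^2F(\varphi)]=0. \tag{A1}$$

If $\theta\ne\frac12$, the choice $F(x)=e^{ik\cdot x}$ gives $|K^Tk|^2\eta(e^{ik\cdot\varphi})=0$ for all $k\in\mathbb R^d$. This fails for small $k$ with $K^Tk\ne0$.

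(b) Consistency is preserved by invertible affine changes of $\varphi$, with $K$ transformed by their linear part.

Suppose that (i) and (ii) hold, and put $z=A^{-1}(\chi(h)-b)$ and $u=v-B\chi(h)$. Then $g=\nabla V(z)$. Since $\nabla V$ is injective, $z$ has density $\rho$, and by (ii) it is independent of $u$. Integration by parts in $z$ gives (3.2) with gain $(\mathrm{Id},0)^T$. Then (A1) gives (3.3), and part (a) identifies the gain as the covariance.

Conversely, assume (3.2), and split $K$ into blocks $K_1,K_2$ corresponding to $\chi(h)$ and $v$. If $K_1a=0$, functions $F$ of the first block alone give $a\cdot g=0$ almost surely, so $a=0$. Hence $K_1$ is invertible. In the variables

$$z=K_1^{-1}\chi(h),\qquad u=v-K_2z,$$

the gain is $(\mathrm{Id},0)^T$. Also $g=\Gamma(z)$, where $\Gamma(z)=\chi^{-1}(K_1z)-\bar h$ is continuous, injective and bounded, say by $L$.

By (3.2), the law $\nu$ of $z$ satisfies $\nabla\nu=-\Gamma\nu$ in the sense of distributions. Its Gaussian smoothings thus satisfy $|\nabla\log H_\beta\nu|\le L$. They converge weakly to $\nu$, so their logarithms are locally bounded as $\beta\to0$. By the Arzelà-Ascoli theorem, $\nu=e^{-U}dz$ with $U$ Lipschitz. The equation now reads $\nabla U=\Gamma$, so $U\in C^1$. Since $U$ is Lipschitz and $e^{-U}$ is integrable, $U$ tends to infinity at infinity and attains its minimum.

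Ball's criterion [19] states that a $C^1$ function on an open convex set is strictly convex if its gradient is locally injective and it has a locally supporting hyperplane at some point. Hence $U$ is convex. Its gradient maps $e^{-U}dz$ to the law of $g$. By the uniqueness in [15], $U$ is a translate of $V$, which proves (i).

Finally, for $k\in C_c^\infty$ let $c(z)=\eta[k(u)\mid z]$. Applying (3.2) to $F(z)k(u)$ gives $\int c\,\nabla(Fe^{-U})\,dz=0$, first for $F\in C_c^\infty$ and then for $F\in C_c^1$. Thus $c$ is almost everywhere constant, which proves (ii). □

In the three lemmas below, the measurement function used by the filter is bounded by $M$. Thus $G$ takes values in a ball of radius $M$, and $|G|\le L:=2M$. We put $\varepsilon=L^2\tau$, $V_\beta=H_\beta V$ and $G_\beta=\nabla V_\beta$.

***Lemma 1:***

*(a) For every continuous $I$ with $I_0=0$, Eqn. (5.2) has a unique solution. It is 1-Lipschitz in $z$, and $z_\kappa\to Z_\tau$.*

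*(b) If $I$ is a Brownian motion independent of $z\sim\rho$, then $Z$ is stationary and reversible, $\gamma_s=G(Z_s)$ almost everywhere, and*

$$E|G(Z_s)-G(Z_0)|^2\le2M\sqrt s\int|G|^2\rho. \tag{A2}$$

*Proof:*

(a) Call $Z_s=z+I_s-\frac12\int_0^s\gamma_r\,dr$, with $|\gamma|\le L$, an *$\alpha$-solution* if for almost every $s$

$$V(y)\ge V(Z_s)+\gamma_s\cdot(y-Z_s)-\alpha\quad\text{for all }y.$$

For an $\alpha$-solution $Z$ and an $\alpha'$-solution $Z'$, adding the two inequalities gives

$$\frac d{ds}|Z_s-Z_s'|^2=-(\gamma_s-\gamma_s')\cdot(Z_s-Z_s')\le\alpha+\alpha'. \tag{A3}$$

With $\alpha=\alpha'=0$, this proves uniqueness and the Lipschitz property.

Interpolate (5.1) by taking $\gamma_s=G(z_{k-1})$ on $[s_{k-1},s_k)$. The result is an $\alpha$-solution with $\alpha=2L\max_k\sup_{[s_{k-1},s_k]}|Z_s-z_{k-1}|$, which tends to zero as $\kappa\to\infty$. By (A3) the interpolants converge uniformly, so their drifts converge weakly. The defining inequality is linear in $\gamma$ and passes to the limit.

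(b) The function $V_\beta$ is convex, has bounded derivatives of every positive order, and satisfies $0\le V_\beta-V\le L\sqrt{q\beta}$. Its Langevin diffusion is stationary and reversible for $\rho_\beta\propto e^{-V_\beta}$. Let $\mathsf T_s$ be the semigroup. The flow is 1-Lipschitz, so $|\nabla\mathsf T_sf|\le\mathsf T_s|\nabla f|$. Hence

$$\mathsf T_r(f^2)-(\mathsf T_rf)^2=\int_0^r\mathsf T_s|\nabla\mathsf T_{r-s}f|^2ds\ge r|\nabla\mathsf T_rf|^2.$$

Taking $f=e\cdot G_\beta$ with $|e|=1$ gives $\|\nabla\mathsf T_rG_\beta\|_{\rm op}\le M/\sqrt r$. Since $\nabla G_\beta=\nabla^2V_\beta\ge0$, the stationary mean-square increment of $G_\beta$ over time $s$ is

$$2\int G_\beta\cdot(G_\beta-\mathsf T_sG_\beta)\rho_\beta=\int_0^s\!\!\int(\nabla^2V_\beta:\nabla\mathsf T_rG_\beta)\,\rho_\beta\,dr\le2M\sqrt s\int\Delta V_\beta\,\rho_\beta=2M\sqrt s\int|G_\beta|^2\rho_\beta.$$

Now let $\beta\to0$. The solutions $Z^\beta$ for $V_\beta$ are $L\sqrt{q\beta}$-solutions for $V$, so $Z^\beta\to Z$ uniformly by (A3). Also $\rho_\beta/\rho\to1$ uniformly. Thus $Z$ is stationary and reversible. In particular, $V$ is almost surely differentiable at $Z_s$. It follows that $\gamma_s=G(Z_s)$ and $G_\beta(Z_s^\beta)\to G(Z_s)$, and bounded convergence gives (A2). □

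***Lemma 2:***

*Let $\varepsilon\le\frac14$ and $m=\eta(e^{g\cdot\delta})$. For either update and all data,*

$$\big\|\mathcal U\eta-e^{g\cdot\delta-\tau|g|^2/2}\eta\big\|\le\varepsilon+(m-1)+\varepsilon m/2. \tag{A4}$$

*Proof:*

Both updates have the form $z^+=S(z+\delta)$, where $S$ is 1-Lipschitz and $|S(w)-w|\le L\tau/2$. For (5.2) this follows from Lemma 1. For (4.1) we have $S=\mathrm{id}-\frac\tau2G^\tau$, and Gaussian integration by parts gives

$$0\le\nabla^2H_sV\le\frac L{\sqrt s}\,\mathrm{Id},\qquad\text{hence}\qquad(1-\sqrt\varepsilon)\,\mathrm{Id}\le\nabla S\le\mathrm{Id}. \tag{A5}$$

By Brouwer's theorem $S$ is onto. It does not increase volume, so $\int k\circ S\ge\int k$ for every Borel $k\ge0$. The logarithm of $\rho^\delta=\rho(\cdot-\delta)$ is $L$-Lipschitz, and therefore

$$\int(k\circ S)\,\rho^\delta\ge e^{-\varepsilon/2}\int(k\rho^\delta)\circ S\ge e^{-\varepsilon/2}\int k\rho^\delta.$$

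The law of $z^+$ is thus within $2(1-e^{-\varepsilon/2})\le\varepsilon$ of $\rho^\delta$.

Convexity gives $\rho^\delta\le e^{G\cdot\delta}\rho$, so the $L^1$ distance between these two functions is exactly $m-1$. Inserting the factor $e^{-\tau|G|^2/2}$ costs at most $\varepsilon m/2$. Mapping by $\psi$ completes the proof. □

***Lemma 3:***

*Let $\varepsilon\le\frac14$ and let the innovation $I$ be a Brownian motion. For either update, $\|E\,\mathcal U\eta-\eta\|\le6\varepsilon^{3/2}$.*

*Proof:*

For the iterative update the left side vanishes, by Lemma 1(b).

For (4.1), the variable $z+\delta$ has density $p=H_\tau\rho$. By (A5), $S$ is a $C^1$ diffeomorphism, and it maps the probability density $r=(\rho\circ S)\det\nabla S$ to $\rho$. It therefore suffices to bound

$$\|p-r\|_{L^1}=2\int(r-p)^+\le2\int r\log^+(r/p). \tag{A6}$$

*Upper bound on $r$.* By the heat equation,

$$\log\det\nabla S\le\mathrm{tr}(\nabla S-\mathrm{Id})=-\frac12\int_0^\tau\Delta H_sV\,ds=V-H_\tau V.$$

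Convexity gives $V\circ S\ge V-\frac\tau2G\cdot G^\tau$ and $H_\tau V\ge V$. Hence

$$\log r\le-H_\tau V+\tfrac\tau2G\cdot G^\tau,\qquad r\le e^{\varepsilon/2}\rho. \tag{A7}$$

*Lower bound on $p$.* Fix $w$ and let $a=H_\tau G(w)$. Shifting the Gaussian variable gives

$$p(w)=E\exp\{-V(w-\tau a+\sqrt\tau\xi)+\sqrt\tau\,a\cdot\xi-\tau|a|^2/2\}.$$

Jensen's inequality, followed by Taylor's formula and (A5), yields

$$\log p(w)\ge-H_\tau V(w-\tau a)-\tfrac\tau2|a|^2\ge-H_\tau V(w)+\tfrac\tau2|a|^2-\tfrac12\varepsilon^{3/2}.$$

Combining this with (A7), we obtain

$$\log(r/p)\le\tfrac{L\tau}2\big(|G^\tau-G|+2|H_\tau G-G|\big)+\tfrac12\varepsilon^{3/2}. \tag{A8}$$

*The smoothing error.* For $s\le\tau$,

$$\int|H_sG_\beta-G_\beta|\rho\le\int_0^{\sqrt s}\!\!\int E\big[\rho(w-b\xi)\,|\nabla^2V_\beta(w)\xi|\big]\,dw\,db.$$

We have $\rho(w-b\xi)\le\rho(w)e^{bG(w)\cdot\xi}$, and $(E|A\xi|^2)^{1/2}\le\mathrm{tr}A$ for $A\ge0$. By the Cauchy-Schwarz inequality, the inner integral is at most

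$$e^\varepsilon\int\rho\,\Delta V_\beta=e^\varepsilon\int\rho\,G\cdot G_\beta\le e^\varepsilon L^2.$$

Letting $\beta\to0$ gives $\int|H_sG-G|\rho\le e^\varepsilon L^2\sqrt\tau$. By (A6) to (A8),

$$\|p-r\|_{L^1}\le e^{\varepsilon/2}(3e^\varepsilon+1)\,\varepsilon^{3/2}\le6\varepsilon^{3/2}.\qquad\square$$

***Proof of Theorem 2:***

Work under the reference measure $P^0$, for which $Y$ is a Brownian motion independent of the random numbers of the algorithm. With $\bar h_i=\eta_i(h)$, put

$$\ell_i=e^{h\cdot\Delta Y_i-\tau|h|^2/2},\qquad\lambda_i=e^{\bar h_i\cdot\Delta Y_i-\tau|\bar h_i|^2/2},\qquad\Lambda_i=\lambda_1\cdots\lambda_i.$$

Then $\ell_i=\lambda_ie^{g\cdot\delta-\tau|g|^2/2}$ and $E^0\Lambda_i^2\le e^{M^2T}$. Define $\sigma_0=\pi_0$ and $\sigma_i=\ell_i\,(\sigma_{i-1}Q_i)$, and set

$$D_i=\Lambda_i\mu_i-\sigma_i,\qquad\tilde D_i=\Lambda_{i-1}\eta_i-\sigma_{i-1}Q_i,\qquad e_i=\lambda_i\,\mathcal U_i\eta_i-\ell_i\eta_i.$$

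*Local errors.* Let $\mathcal G_i$ be generated by $\eta_i$ and the past up to $t_{i-1}$, and let $b_i=E^0[e_i\mid\mathcal G_i]$. Weighting by $\lambda_i$ makes the innovation Brownian, and $E^0\ell_i(x)=1$. Lemma 3 therefore gives $\|b_i\|\le6\varepsilon^{3/2}$.

Weighting by the density $e^{-\tau|\bar h_i|^2}\lambda_i^2$ makes $g(x)\cdot\delta$ Gaussian, with absolute mean and variance at most $\varepsilon$. Since $m-1=\eta_i(e^{g\cdot\delta}-1-g\cdot\delta)$, Lemma 2 and Minkowski's inequality give

$$E^0[\|e_i\|^2\mid\mathcal G_i]\le C\varepsilon^2.$$

*Accumulation.* Direct substitution shows that

$$\begin{aligned}D_i={}&D_{i-1}Q_i+\big[\Lambda_{i-1}(\eta_i-\mu_{i-1}Q_i)\big]+\big[(\ell_i-1)\tilde D_i+\Lambda_{i-1}(e_i-b_i)\big]\\&+\big[\Lambda_i(\mu_i-\mathcal U_i\eta_i)\big]+\Lambda_{i-1}b_i.\end{aligned} \tag{A9}$$

The three brackets are successive martingale differences, revealed in turn by $\eta_i$, the new measurements and $\mu_i$.

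For a random signed measure $D$, let $[\![D]\!]^2=\sup_fE^0|D(f)|^2$, where $f$ ranges over Borel maps into the unit ball of a separable Hilbert space. The kernels $Q_i$ do not increase this norm. The first and third brackets are either zero or sampling errors of $N$ conditionally independent draws, so their squared norms are at most $e^{M^2T}/N$. Likewise,

$$[\![D_0]\!]^2\le1/N,\qquad[\![\tilde D_i]\!]^2\le[\![D_{i-1}]\!]^2+e^{M^2T}/N.$$

The increment $\Delta Y_i$ is independent of $\tilde D_i$. Regard $(\ell_i(x)-1)f(x)$ as an element of the Hilbert space of square-integrable functions of $\Delta Y_i$. Its squared norm is at most $e^{M^2\tau}-1\le\varepsilon$. Hence $[\![(\ell_i-1)\tilde D_i]\!]^2\le\varepsilon[\![\tilde D_i]\!]^2$.

Iterate (A9), using orthogonality for the brackets and the triangle inequality for the $b_i$. For $k\le n$,

$$[\![D_k]\!]^2\le Ce^{M^2T}\Big(\frac nN+n\varepsilon^2+n^2\varepsilon^3\Big)+C\varepsilon\sum_{i<k}[\![D_i]\!]^2.$$

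Since $n\varepsilon=4M^2T$, Gronwall's lemma gives

$$[\![D_n]\!]^2\le Ce^{CM^2T}(\varepsilon+n/N). \tag{A10}$$

*Normalization.* Let $\sigma^*$ be the true unnormalized filter at time $T$. By the Kallianpur-Striebel formula [23], $\pi_T=\sigma^*/\sigma^*(1)$, and $\sigma^*(1)$ is the density of the true law of $Y$ with respect to $P^0$.

The measure $\sigma_n$ is the corresponding object for the model with drift $h(X_{t_i})$ on $(t_{i-1},t_i]$. The relative entropy between the two laws of $(X,Y)$ is $\omega(h)^2/2$. Pinsker's inequality thus gives $E^0\|\sigma^*-\sigma_n\|\le\omega(h)$.

With $D^*=\Lambda_n\mu_n-\sigma^*$, we have

$$\sigma^*(1)\{\mu_n(f)-\pi_T(f)\}=D^*(f)-\mu_n(f)D^*(1).$$

Consequently $E|\mu_n(f)-\pi_T(f)|\le2\omega(h)+2[\![D_n]\!]$, and (A10) proves (4.2). □

***Proof of Theorem 3:***

*Construction of $\tilde P$.* Let $X$ have its true law, and generate $Y$ one interval at a time. Given $Y_{[0,t_{i-1}]}$, form $\eta_i$ and the associated $\bar h=\eta_i(\hat h)$, $V$ and $\psi$. Lift the *signal* $X_{t_i}$ to $(\hat Z_0,u)$. Let $\hat Z$ solve (5.2) from $\hat Z_0$, driven by a fresh Brownian motion $B$. Define

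$$Z_s=\hat Z_{\tau-s},\qquad I_s=Z_s-Z_0+\frac12\int_0^sG(Z_r)\,dr,\qquad Y_{t_{i-1}+s}=Y_{t_{i-1}}+s\bar h+I_s.$$

Any components of $I$ orthogonal to the span of $g$ are taken to be independent Brownian motions.

*Exactness.* Suppose that $\mu_{i-1}$ is the conditional law of $X_{t_{i-1}}$ given $Y_{[0,t_{i-1}]}$, as it is for $i=1$. These measurements depend only on $X_{[0,t_{i-1}]}$ and independent noise. Condition on them. By the Markov property $X_{t_i}$ has law $\eta_i$, so $(\hat Z_0,u)$ has law $\rho(z)\,dz\,du$.

By Lemma 1(b), $(Z,u)$ has the same law as $(\hat Z,u)$. The path $I$ is the same functional of $Z$ as $B$ is of $\hat Z$. It follows that $I$ is a Brownian motion independent of $(Z_0,u)\sim\rho(z)\,dz\,du$, and that $Z$ solves (5.2) driven by $I$. Since $X_{t_i}=\psi(Z_\tau,u)$, its conditional law given $I$ is $\mathcal U_i\eta_i=\mu_i$. This completes the induction.

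*Entropy.* Read backwards in time, the new measurements are

$$Y_{t_i}-Y_{t_i-s}=s\bar h+\hat Z_0-\hat Z_s+\frac12\int_0^sG(\hat Z_r)\,dr=-B_s+\int_0^s\{\bar h+G(\hat Z_r)\}\,dr. \tag{A11}$$

Here $B$ is independent of $X$, of the earlier measurements and of $\hat Z_0$. Under $P$, given $X$ and the earlier measurements, the left side is a Brownian motion plus the deterministic path $\int_0^sh(X_{t_i-r})\,dr$.

A Brownian motion with an added adapted drift $a$ has relative entropy at most $\frac12E\int|a|^2$ with respect to Wiener measure [21, Proposition 1]. Subtract the deterministic path from (A11), apply this bound, and use the chain rule over the intervals:

$$2\,\mathrm{KL}(\tilde P\,|\,P)\le\sum_{i=1}^n\int_0^\tau\tilde E\,|\bar h+G(\hat Z_s)-h(X_{t_i-s})|^2ds. \tag{A12}$$

In each term, $\bar h$, $G$ and $\hat Z$ are those of step $i$. As $\bar h+G(\hat Z_0)=\hat h(X_{t_i})$, the vector inside the norm equals

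$$\{\hat h(X_{t_i})-h(X_{t_i-s})\}+\{G(\hat Z_s)-G(\hat Z_0)\}.$$

In the norm of (A12), the first part has square $\omega(\hat h)^2$. For the second part, note that

$$\tilde E\int|G|^2\rho\le\tilde E\,\eta_i(|\hat h|^2)=E|\hat h(X_{t_i})|^2.$$

By (A2), its square is at most $\frac43M\tau^{3/2}\sum_iE|\hat h(X_{t_i})|^2=\frac43M\mathcal E\sqrt\tau$. Minkowski's inequality proves (a).

*Total variation.* Let $P_Y$ and $\tilde P_Y$ be the two laws of $Y$. The two laws of $(Y,X_T)$ are $P_Y\otimes\pi_T$ and $\tilde P_Y\otimes\mu_n$. By the triangle inequality and Pinsker's inequality,

$$E\|\mu_n-\pi_T\|\le\|P_Y-\tilde P_Y\|+\|\tilde P_Y\otimes\mu_n-P_Y\otimes\pi_T\|\le2\|\tilde P-P\|\le2\Theta.$$

Since $\mathcal E\le M^2T$, (5.3) follows. This proves (b).

For (c), mean-square continuity makes $\{h(X_t):t\le T\}$ compact in $L^2$. Hence $\mathcal E$ is bounded uniformly in $\tau$, and the variables $|h(X_t)|^2$ are uniformly integrable. With $M=\tau^{-1/4}$,

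$$\Theta\le\omega(h)+\Big(T\sup_{t\le T}E\big[|h(X_t)|^2;\,|h(X_t)|>M\big]\Big)^{1/2}+\big(\tfrac43\mathcal E\big)^{1/2}\tau^{1/8}\longrightarrow0.\qquad\square$$
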